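# Learning on a dictionary: equivalence with white noise and the value of the input distribution

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study regression with random inputs, real outputs and Gaussian noise of known variance. The regression function is expanded on a countable dictionary with $\sup_x\sum_s\varphi_s(x)^2<\infty$, and its coefficients lie in a ball of $\ell^2$. Let $d_k$ be the Kolmogorov widths of the set of feature vectors. We prove that this model is asymptotically equivalent, in Le Cam's sense, to a linear inverse problem in white noise for every input distribution if and only if $d_k\to0$. This covers every continuous kernel on a compact metric space.

We then find how many examples make up for not knowing the input distribution, in the worst case over source conditions and bounded losses that do not involve it. Up to constants depending on the signal-to-noise ratio and on the tolerance, the sample size $n$ must be multiplied by $\max_{k\le n}(d_k/d_0)^2\log(k+3)$. Every factor larger than one is asymptotically sufficient, for all radii, if and only if $d_k^2\log k\to0$.

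*Keywords:* Learning theory, Inverse problems, Asymptotic equivalence, Unlabeled data

*2020 MSC:* 62B15, 62G08, 65J20, 68T05

## 1. Introduction

This paper compares supervised learning on a dictionary with the inverse problem that serves as its model.

De Vito, Umanità and Villa (2011) estimate the coefficients of a regression function on a countable, possibly dependent dictionary with $\sup_x\sum_s\varphi_s(x)^2<\infty$. They prove consistency for every input distribution, and leave open which rates follow from source conditions outside the quadratic theory. Their approach regards learning as a linear inverse problem (De Vito et al. (2005)). There are two differences, however: the operator is seen only at random points, and it depends on the unknown input distribution. Optimal rates have therefore been proved separately for each family of assumptions. Examples are quadratic source conditions (Caponnetto and De Vito (2007); Blanchard and Mücke (2018); Pathak et al. (2024)) and sparsity classes (Rastogi et al. (2026)). We ask when the two differences matter, for all source conditions and bounded losses at once.

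Under Gaussian noise, both answers depend only on the Kolmogorov widths $d_k$ of the set of feature vectors. Random sampling is asymptotically equivalent to white noise, for every input distribution, exactly when $d_k\to0$ (Theorem 1). Not knowing the input distribution costs a factor of order $\max_{k\le n}(d_k/d_0)^2\log(k+3)$ in sample size, in the worst case over problems (Theorem 2). The cost is asymptotically negligible, for all radii, exactly when $d_k^2\log k\to0$ (Theorem 3).

The equivalence of regression and white noise goes back to Brown and Low (1996). For random inputs it was proved on an interval by Brown et al. (2002), and for periodic Sobolev classes of order $r>p/2$ with uniform inputs on $[0,1]^p$ by Reiß (2008). Kroll (2025) treats spheres. Meister (2011) treats functional linear regression, under assumptions on the eigenvalues, the design and the smoothness. Equivalence can fail at critical smoothness (Brown and Zhang (1998)). Theorem 1 needs no density, eigenvalue decay or bound on eigenfunctions, and its condition is also necessary. Its proof combines a dimension-free estimate for a Lyapunov equation with the two-step localization of Nussbaum (1996).

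The value of unlabeled data has been studied especially in classification (Ben-David et al. (2008); Göpfert et al. (2019)), where Golovnev et al. (2019) proved a logarithmic separation for a particular class. Theorem 2 gives matching bounds for every dictionary. Its upper bound refines the covariance estimate of Rudelson (1999), replacing the logarithm of the dimension by a functional of the widths.

Section 2 describes the model and Section 3 states the results. Sections 4 and 5 contain the proofs. Standard facts are collected in Appendix A.

## 2. The model

Let $\mathcal X$ be a separable complete metric space and $(\varphi_s)_{s\in\Gamma}$ a countable family of measurable real functions on it. Write $\ell^2=\ell^2(\Gamma)$, with norm $\|\cdot\|$, and $\varphi(x)=(\varphi_s(x))_s$. Our only standing assumption on the dictionary is

$$0<\kappa:=\sup_x\|\varphi(x)\|^2<\infty. \tag{1}$$

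Put $f_\beta(x)=\langle\beta,\varphi(x)\rangle$. We observe $n$ pairs $(X_i,Y_i)$ with

$$Y_i=f_\beta(X_i)+\sigma\xi_i,\qquad \|\beta\|\le R. \tag{2}$$

The $X_i$ have law $\rho$, the $\xi_i$ are standard Gaussian, all are independent, and $\sigma,R>0$ are known. Let $P^n_\beta$ be the law of the sample and $\vartheta=R\sqrt\kappa/\sigma$ the signal-to-noise ratio. The noise is more special than in De Vito et al. (2011), while the parameter set contains their $\ell^1$-ball.

Define $\Phi:\ell^2\to L^2(\rho)$ by $\Phi\beta=f_\beta$. The operator $T=\Phi^*\Phi=\mathbf E[\varphi(X)\otimes\varphi(X)]$ has trace at most $\kappa$. The associated inverse problem is to observe

$$g=\Phi\beta+\sigma n^{-1/2}\dot W, \tag{3}$$

where $\dot W$ is white noise on $L^2(\rho)$. We identify (3) with its sufficient statistic $n\Phi^*g$, whose law on $\ell^2$ is $Q^n_\beta=\mathcal N(nT\beta,\sigma^2nT)$.

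Let $\|P-Q\|_{TV}=\sup_E|P(E)-Q(E)|$. The *Le Cam distance* $\Delta_n(\rho)$ is the infimum of the numbers $\eta$ for which there are Markov kernels $\mathsf M,\mathsf M'$, independent of $\beta$, with

$$\|\mathsf MP^n_\beta-Q^n_\beta\|_{TV}\le\eta,\qquad \|\mathsf M'Q^n_\beta-P^n_\beta\|_{TV}\le\eta\qquad\text{for all }\|\beta\|\le R.$$

A *problem of radius $R$* consists of a set $K\subset\{\|\beta\|\le R\}$, a measurable space $\mathcal A$ of actions, and a loss $\ell:K\times\mathcal A\to[0,1]$, measurable in the action. The set $K$ is the source condition, and need not be convex. A *rule* $\delta$ with $n$ examples is a Markov kernel from $(\mathcal X\times\mathbb R)^n$ to $\mathcal A$. Set

$$\mathcal R_n(\delta,\rho)=\sup_{\beta\in K}\mathbf E\,\ell(\beta,\delta),\qquad M_n(\rho)=\inf_\delta\mathcal R_n(\delta,\rho).$$

The infimum is taken separately for each $\rho$, so $M_n(\rho)$ is the minimax risk of an oracle who knows $\rho$. For every problem, it differs from the minimax risk in (3) by at most $\Delta_n(\rho)$ (Le Cam (1986)).

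Finally, with $E$ ranging over linear subspaces of $\ell^2$, define

$$d_k=\inf_{\dim E\le k}\ \sup_x\operatorname{dist}(\varphi(x),E),\qquad w_n=\max_{0\le k\le n}\frac{d_k^2}{\kappa}\log(k+3).$$

Thus $d_0^2=\kappa$, and $d_k^2\le\sup_x\sum_{s>k}\varphi_s(x)^2$ for any enumeration of $\Gamma$. The condition $d_k\to0$ means that $\varphi(\mathcal X)$ is totally bounded. We have $1\le w_n\le\log(n+3)$, and replacing $k$ by $\lfloor\sqrt k\rfloor$ shows that $w_{n^2}\le2w_n$.

## 3. Equivalence and distribution-free estimation

Let $(\mu_j)$ be the positive eigenvalues of $T$, with orthonormal eigenvectors $(e_j)$. Put

$$\omega(t)=\operatorname*{ess\,sup}_{\rho}\|e^{-tT/2}\varphi(x)\|^2,\qquad h(\mu)=\mu\int_0^\infty\omega(t)e^{-2t\mu}\,dt.$$

The function $\omega$ is nonincreasing and at most $\kappa$. Hence $h$ is nondecreasing and at most $\kappa/2$.

**Theorem 1.** *Assume (1) and (2).*

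*(a) For every $\rho$ and $n$ we have $\Delta_n(\rho)\le\vartheta/\sqrt2$. Moreover, for $n\ge2$ and $\lambda>0$,*

$$\Delta_n(\rho)\le2\left(\frac{R^2}{\sigma^2}h(\lambda)+\frac{3(1+\vartheta^2)}n\sum_{\mu_j>\lambda}\frac{h(\mu_j)}{\mu_j}\right)^{1/2}. \tag{4}$$

*(b) For any fixed $R$ and $\sigma$, $\lim_n\Delta_n(\rho)=0$ holds for every $\rho$ if and only if $d_k\to0$.*

**Remark 1.** Take a continuous positive definite kernel on a compact metric space, and let $(\varphi_s)$ be an orthonormal basis of its reproducing kernel Hilbert space. Then $\varphi$ is continuous, so $d_k\to0$. In particular, equivalence holds for Sobolev balls of order $r>p/2$ on $[0,1]^p$ under every input distribution, including singular ones.

**Remark 2.** Suppose that $\omega(t)=O(t^{\alpha-1})$ with $0<\alpha<1$. Then $h(\mu)=O(\mu^{1-\alpha})$. Since $\operatorname{tr}(Te^{-tT})\le\omega(t)$, there are $O(\mu^{-\alpha})$ eigenvalues in $(\mu,2\mu]$, so the sum in (4) is $O(\lambda^{-2\alpha})$. The choice $\lambda=n^{-1/(1+\alpha)}$ gives

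$$\Delta_n(\rho)=O\big(n^{-(1-\alpha)/(2+2\alpha)}\big).$$

For periodic Sobolev classes with uniform inputs, $\alpha=p/(2r)$, and we recover the exponent of Reiß (2008).

The kernels in Theorem 1 depend on $\rho$. The next results concern rules that do not. The problem is now fixed before $\rho$ is chosen.

**Theorem 2.** *Assume (1) and (2). There are a universal constant $C$ and a constant $c_\vartheta>0$, depending only on $\vartheta$, with the following properties.*

*(a) Let $L\ge2$ and $N\ge L^2nw_N$. For every problem of radius $R$ there is a rule $\delta$ with $N$ examples such that*

$$\mathcal R_N(\delta,\rho)\le M_n(\rho)+C\vartheta/\sqrt L\qquad\text{for every }\rho.$$

*(b) Let $n\le N\le c_\vartheta nw_n$. There is a problem of radius $R$ such that every rule $\delta$ with $N$ examples satisfies*

$$\mathcal R_N(\delta,\rho)\ge M_n(\rho)+1/3\qquad\text{for some }\rho.$$

Since $w_{n^2}\le2w_n$, part (a) applies to $N=\lceil2L^2nw_n\rceil$ for large $n$. The two parts therefore match in order, for every dictionary.

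**Theorem 3.** *Assume (1) and (2). Let $c>1$ and $N=\lceil cn\rceil$.*

*(a) Suppose that $d_k^2\log k\to0$. For every $R$ and every sequence of problems of radius $R$, indexed by $n$, there are rules $\delta_n$ such that*

$$\limsup_n\big(\mathcal R_N(\delta_n,\rho)-M_n(\rho)\big)\le0\qquad\text{for every }\rho.$$

*(b) Otherwise there are a radius $R$ and a sequence of problems such that, for any rules $\delta_n$, this upper limit is at least $1/3$ for some $\rho$.*

Rates of convergence depend on $\rho$, and a single rule can adapt to them. Let $\mathrm{err}:K\times\mathcal A\to[0,\infty)$ be an error measure that does not involve $\rho$, such as the $\ell^2$-distance between coefficient vectors. For $0<\alpha<1$, let $r_n(\rho)$ be the infimum of the $r\ge0$ for which the loss $\mathbf 1\{\mathrm{err}>r\}$ has $M_n(\rho)\le\alpha$.

**Corollary 1.** *Let $\alpha<\alpha'<1$ and $\tau>0$. For each $N$ there is a rule $\delta$ with $N$ examples, independent of $\rho$, such that*

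$$\sup_{\beta\in K}\mathbb P\big(\mathrm{err}(\beta,\delta)>r_n(\rho)+\tau\big)\le\alpha'$$

*holds in each of the following cases:*

1. *$N\ge C'nw_N$, where $C'$ depends only on $\vartheta$ and $\alpha'-\alpha$;*
2. *$d_k^2\log k\to0$, $N=\lceil cn\rceil$ with $c>1$, and $n\ge n_0$, where $n_0$ depends on $\rho$ but not on $K$, $\mathrm{err}$ or $\tau$.*

These results describe what is statistically attainable. They give neither efficient algorithms nor rates for a prescribed iteration. Losses that depend on $\rho$, such as truncated prediction error, are covered by Theorem 1 only. The lower bounds in Theorems 2 and 3 use sign recovery with one permitted abstention, and we do not claim them for norm losses. All the counterexamples lie in the $\ell^2$-ball. For the dictionary of indicators of the points of $\mathbb N$, where $w_n=\log(n+3)$, they also lie in the $\ell^1$-ball of the same radius.

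### 3.1. Construction of the rule

From now on $\sigma=1$, which is obtained by dividing $Y_i$, $\beta$ and $R$ by $\sigma$. For a positive trace class operator $A$, put $G_A(\beta)=\mathcal N(A\beta,A)$. Let $m(A)$ be the minimax risk of the problem when one observes $G_A(\beta)$.

If $N$ inputs are held fixed, the statistic $\sum_iY_i\varphi(X_i)$ is sufficient and has law $G_B(\beta)$, where

$$B=\sum_{i=1}^N\varphi(X_i)\otimes\varphi(X_i).$$

Our rule is nearly minimax for these fixed inputs. Precisely, for every $\eta>0$ there is a rule $\delta$, independent of $\rho$, with

$$\mathbf E[\ell(\beta,\delta)\mid X_1,\dots,X_N]\le m(B)+\eta\qquad(\beta\in K). \tag{5}$$

To choose it measurably, partition the Hilbert space $(\ell^2)^N$ of possible feature vectors into countably many Borel cells of diameter at most $\eta/(1+R)$. On each cell use a rule that is minimax within $\eta/(1+R)$ for one point of the cell. Moving within a cell changes the law of the outputs by at most $R\eta/(2+2R)$ in total variation. The risk of the rule and $m(B)$ each change by at most this amount, which gives (5).

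## 4. Proof of Theorem 1

Define the quadratic form

$$q(v)=\int_0^\infty\omega(t)\langle Te^{-2tT}v,v\rangle\,dt=\sum_jh(\mu_j)\langle v,e_j\rangle^2\le\frac\kappa2\|v\|^2.$$

In this section $A=nT$, and $B$ is formed from $n$ inputs. The main estimate does not deteriorate with $n$ or with the dimension. The Lyapunov equation in it is familiar from Bures–Wasserstein geometry (Bhatia et al. (2019)).

**Proposition 1.** *Suppose that $\Gamma$ is finite and $T$ is invertible. Let $V$ be the symmetric solution of $AV+VA=B-A$, and let $D=VAV$. Then, for all $L>1$ and all $v$,*

$$B+D=(I+V)A(I+V),\qquad B\preceq LA+\frac D{L-1},\qquad \mathbf E\langle Dv,v\rangle\le q(v).$$

*Proof.* The identity follows by expanding the product. The second claim follows from

$$2\langle A^{1/2}v,A^{1/2}Vv\rangle\le(L-1)\langle Av,v\rangle+\frac{\langle Dv,v\rangle}{L-1}.$$

For the third, write $V=n^{-1}\int_0^\infty e^{-tT}(B-A)e^{-tT}\,dt$. Then

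$$A^{1/2}Vv=\frac1{\sqrt n}\int_0^\infty T^{1/2}e^{-tT/2}u(t)\,dt,\qquad u(t)=e^{-tT/2}(B-A)e^{-tT}v.$$

Every unit vector $z$ satisfies $\int_0^\infty\|T^{1/2}e^{-tT/2}z\|^2dt=1$. Pairing with $z$ and applying the Cauchy–Schwarz inequality gives

$$\langle Dv,v\rangle=\|A^{1/2}Vv\|^2\le\frac1n\int_0^\infty\|u(t)\|^2\,dt.$$

The vector $u(t)$ is a sum of $n$ independent centered terms, so

$$\frac1n\mathbf E\|u(t)\|^2\le\mathbf E\Big[\|e^{-tT/2}\varphi(X)\|^2\langle\varphi(X),e^{-tT}v\rangle^2\Big]\le\omega(t)\langle Te^{-2tT}v,v\rangle.$$

Integration in $t$ completes the proof. □

**Proposition 2.** *For every dictionary satisfying (1), and all $\rho$, $n$, $\varepsilon>0$ and $L>1$, there are Markov kernels $\mathsf M,\mathsf M',\mathsf M''$ such that, for every $\beta\in\ell^2$,*

$$\max\big\{\|\mathsf MP^n_\beta-Q^n_\beta\|_{TV},\ \|\mathsf M'Q^n_\beta-P^n_\beta\|_{TV}\big\}\le\sqrt{q(\beta)}+\varepsilon\|\beta\|, \tag{6}$$

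$$\|\mathsf M''G_{LA}(\beta)-P^n_\beta\|_{TV}\le\frac12\sqrt{\frac{q(\beta)}{L-1}}+\varepsilon\|\beta\|. \tag{7}$$

*Proof.* Let $\Pi$ project onto the span of finitely many $e_j$, chosen so that $n\|T(I-\Pi)\|\le\varepsilon^2$. By (A.1), replacing $\beta$ by $\Pi\beta$ changes $P^n_\beta$ and $Q^n_\beta$ by at most $\varepsilon\|\beta\|/2$ each. The coordinates of $Q^n_{\Pi\beta}$ outside the range of $\Pi$ are independent noise, and $\Pi$ maps $G_{LA}(\beta)$ to $G_{LA\Pi}(\beta)$. Replacing $\varphi$ by $\Pi\varphi$ does not increase $q$. It is therefore enough to prove (6) and (7) with $\varepsilon=0$ in the setting of Proposition 1.

Write $\mathbf X$ for the inputs. In a list such as $(\mathbf X,G_B(\beta),G_D(0))$, the other observations are independent given $\mathbf X$. The symbol $\equiv$ means that two experiments can be transformed exactly into each other. With $F=A^{1/2}(I+V)$ we have $F^*F=B+D$, and

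$$\begin{aligned}P^n_\beta&\equiv(\mathbf X,G_B(\beta),G_D(0))\approx(\mathbf X,G_B(\beta),G_D(\beta))\equiv(\mathbf X,G_{B+D}(\beta))\\&\equiv(\mathbf X,\mathcal N(F\beta,I))\approx(\mathbf X,\mathcal N(A^{1/2}\beta,I))\equiv Q^n_\beta.\end{aligned}$$

Each $\equiv$ follows from Lemma 3, or from adding observations whose law does not involve $\beta$. By (A.1), each $\approx$ costs at most $\frac12\mathbf E\langle D\beta,\beta\rangle^{1/2}\le\frac12\sqrt{q(\beta)}$ in total variation. This proves (6).

Put $D'=D/(L-1)$. Since $LA+D'-B\succeq0$, we also have

$$G_{LA}(\beta)\equiv(\mathbf X,G_{LA}(\beta),G_{D'}(0))\approx(\mathbf X,G_{LA}(\beta),G_{D'}(\beta))\equiv(\mathbf X,G_B(\beta),G_{LA+D'-B}(\beta)).$$

Discarding the last observation proves (7). □

We can now prove Theorem 1.

*Proof of (a).* The first bound follows from (6) and $q(\beta)\le\kappa R^2/2$.

For (4), note that both experiments can be recentered at a known vector $b$. One subtracts $f_b(X_i)$ from $Y_i$, or $nTb$ from the Gaussian observation. Recentering, applying a kernel from (6) and undoing the recentering replaces $\beta$ by $\beta-b$ on the right side of (6).

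We take $b$ from an independent experiment of either type, of size $n'\ge n/3$. Let $z$ be $\sum_iY_i\varphi(X_i)/n'$ in the regression case, and the observation divided by $n'$ in the Gaussian case. In both cases $z$ has mean $T\beta$ and covariance at most $(1+\vartheta^2)T/n'$. Put

$$b=\sum_{\mu_j>\lambda}\mu_j^{-1}\langle z,e_j\rangle e_j.$$

Then $\mathbf E\|\beta-b\|$ is bounded on $\{\|\beta\|\le R\}$, and

$$\mathbf E\,q(\beta-b)\le R^2h(\lambda)+\frac{3(1+\vartheta^2)}n\sum_{\mu_j>\lambda}\frac{h(\mu_j)}{\mu_j}=:\eta^2.$$

Split $n=n_1+n_2$ with $n_1=\lfloor n/2\rfloor$. Compute $b$ from the first factor, transform the second, and let $\varepsilon\to0$. This shows that $P^{n_1}_\beta\otimes P^{n_2}_\beta$ and $P^{n_1}_\beta\otimes Q^{n_2}_\beta$ have Le Cam distance at most $\eta$. Exchanging the roles of the factors shows that the latter is within $\eta$ of $Q^{n_1}_\beta\otimes Q^{n_2}_\beta\equiv Q^n_\beta$. Hence $\Delta_n(\rho)\le2\eta$. □

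*Proof of (b).* Suppose that $d_k\to0$. Almost surely $\varphi(X)$ is orthogonal to $\ker T$. On $(\ker T)^\perp$ the contractions $e^{-tT/2}$ converge strongly to zero, and hence uniformly on totally bounded sets. Thus $\omega(t)\to0$ as $t\to\infty$, and $h(\lambda)\to0$ as $\lambda\to0$. In (4), let first $n\to\infty$ and then $\lambda\to0$.

Conversely, suppose that $d_k>d>0$ for all $k$. Choose $x_0,x_1,\dots$ so that $\varphi(x_l)$ is at distance at least $d$ from the span of its predecessors. There are vectors $b_l$ of norm $R$ such that $f_{b_l}$ vanishes at $x_0,\dots,x_{l-1}$ and $f_{b_l}(x_l)\ge Rd$. Put $n_l=2^{l^2}$. Let $\rho$ give mass $1/n_l$ to $x_l$ for $l\ge1$, and the remaining mass to $x_0$.

Along a subsequence, $f_{b_l}(x_l)^2/8\to u>0$. The points after $x_l$ have total mass $o(1/n_l)$. At sample size $n_l$, the Hellinger affinities between the parameters $0$ and $b_l$ in the two experiments are therefore

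$$\big(\mathbf E\,e^{-f_{b_l}(X)^2/8}\big)^{n_l}\to e^{-(1-e^{-u})}\qquad\text{and}\qquad e^{-n_l\mathbf Ef_{b_l}(X)^2/8}\to e^{-u}.$$

A Markov kernel cannot decrease an affinity. Moving one measure by $\eta$ in total variation changes it by at most $\sqrt{2\eta}$. So $\Delta_n(\rho)\to0$ would force the two limits to agree, whereas $1-e^{-u}<u$. □

## 5. Proofs of Theorems 2 and 3

### 5.1. Upper bounds

Proposition 1 controls each fixed direction on average. The rule (5) requires control of all directions for the same inputs. The next lemma assigns a separate logarithm to each vector, in the spirit of the dimension-free bounds of Latała et al. (2018).

**Lemma 1.** *Let $u_1,\dots,u_N$ satisfy $\sum_iu_i\otimes u_i\preceq I$ and $\|u_i\|^2\log(i+1)\le v$ for all $i$. For independent uniform signs $\epsilon_i$ and $a>0$,*

$$\mathbb P\Big(\sum_i\epsilon_i\,u_i\otimes u_i\not\preceq aI\Big)\le4\cdot2^{-a^2/(2v)}.$$

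*Proof.* Work in the span of the $u_i$, with an orthonormal basis whose first $i$ vectors span a space containing $u_i$. In this basis let $\Lambda$ be diagonal with entries $\log(j+1)$. Put $\theta=a/v$, $y_i=\Lambda^{1/2}u_i$ and $H_i=\theta\,y_i\otimes y_i$. Then $\|y_i\|^2\le v$, so

$$\sum_i\log\mathbf E\,e^{\epsilon_iH_i}\preceq\frac12\sum_iH_i^2\preceq\frac{\theta^2v}2\Lambda.$$

On the event in the statement, $\sum_i\epsilon_iH_i-\theta a\Lambda$ has a positive eigenvalue. By (A.2), with $p=a^2/(2v)$, its probability is at most

$$\mathbf E\operatorname{tr}\exp\Big(\sum_i\epsilon_iH_i-\theta a\Lambda\Big)\le\operatorname{tr}e^{-p\Lambda}\le\sum_{j\ge2}j^{-p}.$$

This is at most $2^{2-p}$ if $p\ge2$. If $p<2$ the claim is trivial. □

For a compact self-adjoint operator $H$, let $H_+$ be its positive part. The function $\|H_+\|=\sup_{\|z\|\le1}\langle Hz,z\rangle$ is convex and monotone in $H$.

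**Proposition 3.** *Let $1<c\le2$, let $B$ be formed from $N$ inputs, and put $Z_N=\|(NT-cB)_+\|$. Then $\mathbf EZ_N\le C_c\,\kappa w_N$, where $C_c$ depends only on $c$. If $d_k^2\log k\to0$, then $\mathbf EZ_N\to0$ for every $\rho$.*

*Proof.* Form $B'$ from an independent sample $(X_i')$, and put $Z'=\|(B'-cB)_+\|$. Jensen's inequality gives $\mathbf EZ_N\le\mathbf EZ'$.

Fix $\lambda>0$ and set

$$W=B+B'+\lambda I,\qquad u_i=W^{-1/2}\varphi(X_i),\qquad u_i'=W^{-1/2}\varphi(X_i').$$

List these $2N$ vectors by decreasing norm as $u_{(1)},\dots,u_{(2N)}$. They satisfy $\sum_iu_{(i)}\otimes u_{(i)}\preceq I$. Put $v=\max_i\|u_{(i)}\|^2\log(i+1)$.

Exchanging $X_i$ and $X_i'$ changes neither $W$ nor the joint law. Thus $W^{-1/2}(B'-B)W^{-1/2}$ has the law of $\sum_i\epsilon_i(u_i'\otimes u_i'-u_i\otimes u_i)$. Define $a$ by $2a=(c-1)/(c+1)$. The inequality $B'-B\preceq2aW$ implies $B'\preceq cB+\lambda I$. Applying Lemma 1 to each of the two sums, conditionally on the inputs, gives

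$$\mathbb P(Z'>\lambda)\le8\,\mathbf E\,2^{-a^2/(2v)}. \tag{8}$$

We now bound $v$. Let $\dim E\le k$, and let $\Pi$ project onto $W^{-1/2}E$. Then

$$\sum_j\|\Pi u_{(j)}\|^2\le k,\qquad\|u_{(j)}-\Pi u_{(j)}\|^2\le\lambda^{-1}\sup_x\operatorname{dist}(\varphi(x),E)^2.$$

Averaging over $j\le i$ and optimizing over $E$ gives $\|u_{(i)}\|^2\le d_k^2/\lambda+k/i$. Take $k=\lfloor\sqrt i\rfloor\le N$. Since $\log(i+1)\le\min\{2\log(k+3),\,4i^{1/4}\}$,

$$\|u_{(i)}\|^2\log(i+1)\le\frac{2d_k^2\log(k+3)}\lambda+4i^{-1/4}. \tag{9}$$

Let $\lambda=t\kappa w_N$ with $t\ge1$. For $i>t^2$ use (9), and for $i\le t^2$ use $\|u_{(i)}\|^2\le\kappa/\lambda\le1/t$. Together these give $v\le6/\sqrt t$, so

$$\mathbb P(Z'>t\kappa w_N)\le8\cdot2^{-a^2\sqrt t/12}. \tag{10}$$

Integration in $t$ proves the first claim.

Now suppose that $d_k^2\log k\to0$, and keep $\rho$ and $\lambda$ fixed. Partition $\mathcal X$ into finitely many measurable cells whose images under $\varphi$ have diameter at most $\eta$. With probability tending to one, every occupied cell contains at least $\eta^{-2}$ of the $2N$ inputs. An average of $r$ of the vectors $u_{(j)}$ has norm at most $r^{-1/2}$. Comparing each vector with the average over its cell gives $\|u_{(1)}\|\le\eta+\eta/\sqrt\lambda$. Hence $\|u_{(1)}\|\to0$ in probability.

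The right side of (9) tends to zero as $i\to\infty$, and does not depend on $N$. It follows that $v\to0$ in probability. By (8), $\mathbb P(Z'>\lambda)\to0$ for each $\lambda>0$. Since $w_N$ is now bounded, (10) and dominated convergence give $\mathbf EZ'\to0$. □

*Proof of Theorem 2(a).* By (7) and $2(L-1)\ge L$, we have $m(LnT)\le M_n(\rho)+\vartheta/(2\sqrt L)$. Let $B$ be formed from $N$ inputs. Lemma 4 gives, for all problems of radius $R$ simultaneously,

$$m(B)\le M_n(\rho)+\zeta, \tag{11}$$

where

$$\zeta=\frac\vartheta{2\sqrt L}+\frac R2\|(LnT-B)_+\|^{1/2}.$$

Since $2Ln\le N$, we have $LnT-B\preceq(Ln/N)(NT-2B)$. Proposition 3 with $c=2$ yields $\mathbf E\|(LnT-B)_+\|\le C_2\kappa/L$. Therefore $\mathbf E\zeta\le(1+\sqrt{C_2})\vartheta/(2\sqrt L)$. Apply (5) with $\eta=\vartheta/\sqrt L$ and take expectations. □

*Proof of Theorem 3(a).* We may assume $c\le2$, since examples can be discarded. We have $m(nT)\le M_n(\rho)+\Delta_n(\rho)$ and $nT-B\preceq(NT-cB)/c$. By Lemma 4, (11) holds with

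$$\zeta=\Delta_n(\rho)+\frac R2\sqrt{Z_N}.$$

Theorem 1 and Proposition 3 give $\mathbf E\zeta\to0$. Apply (5) with $\eta=1/n$. □

*Proof of Corollary 1.* Put $\eta=(\alpha'-\alpha)/3$. For $r\in\{\tau,2\tau,\dots\}$, let $m_r$ and $\delta_r$ be the minimax risk and the rule (5) for the loss $\mathbf 1\{\mathrm{err}>r\}$. Let $\hat r$ be the least such $r$ with $m_r(B)\le\alpha+\eta$. It is a measurable function of the inputs, because Lemma 4 makes $m_r$ continuous. Use $\delta_{\hat r}$, or any action if there is no such $r$.

We may assume $r_n(\rho)<\infty$. If $\zeta\le\eta$, then (11) gives $\hat r\le r_n(\rho)+\tau$. By (5), the probability in the statement is thus at most $\alpha+2\eta+\mathbb P(\zeta>\eta)$. In both cases the preceding proofs give $\mathbf E\zeta\le\eta^2$, once $C'$ or $n_0$ is large enough. Markov's inequality concludes the proof. □

### 5.2. Lower bounds

The oracle knows which coefficient cannot be observed. A learner cannot tell it apart from those that happen to be missing from the sample.

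Suppose that points $x_1,\dots,x_k$ and vectors $b_1,\dots,b_k$ satisfy

$$\|b_j\|\le R,\qquad f_{b_j}(x_i)=a\,\mathbf 1\{i=j\},\qquad a>0. \tag{12}$$

Consider the problem with $K=\{\pm b_1,\dots,\pm b_k\}$. An action declares a sign for each index and names one index on which it abstains. At $\beta=\epsilon b_j$, the loss is zero if the $j$-th declared sign is $\epsilon$ or the abstention is on $j$. Otherwise it is one.

Let $\nu$ be a measure carried by the complement of $\{x_1,\dots,x_k\}$, and suppose that

$$\rho_j=\nu+p\sum_{i\ne j}\delta_{x_i},\qquad j=1,\dots,k,$$

are probability measures, where $\delta_x$ is the point mass at $x$. Put $\gamma=1-e^{-a^2/2}$ and $S=\{x:f_{b_j}(x)\ne0\text{ for some }j\}\setminus\{x_1,\dots,x_k\}$.

**Lemma 2.** *Assume that*

$$k\ge15000,\qquad np\gamma\ge2,\qquad Np\le\tfrac14\log k,\qquad N\nu(S)\le\tfrac1{20}.$$

*Then $M_n(\rho_j)\le0.07$ for all $j$, and every rule $\delta$ with $N$ examples satisfies $k^{-1}\sum_j\mathcal R_N(\delta,\rho_j)\ge0.45$.*

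*Proof.* Under $\rho_j$ the oracle abstains on $j$. At each other index $i$ it declares the sign of the sum of the outputs at $x_i$, tossing a coin if there are none. Given $r$ such outputs, its error probability at $\pm b_i$ is at most $\frac12e^{-ra^2/2}$. Its risk is thus at most $\frac12(1-p\gamma)^n\le\frac12e^{-2}<0.07$.

For the second claim, draw an index $J$ and a sign $\epsilon$ independently and uniformly, and take $\rho=\rho_J$ and $\beta=\epsilon b_J$. With probability at least $19/20$ no input lies in $S$, and then all outputs are pure noise. Given such data, $J$ is uniform on the set $U$ of indices $i$ for which $x_i$ was not observed, and $\epsilon$ is uniform and independent of $J$. The average risk is therefore at least

$$\tfrac12\big(\tfrac{19}{20}-\mathbf E|U|^{-1}\big).$$

As $p\le1/2$, the variable $|U|-1$ has mean

$$\mu=(k-1)(1-p)^N\ge(k-1)e^{-2Np}\ge(k-1)/\sqrt k\ge120.$$

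Its variance is at most $\mu$, because $(1-2p)^N\le(1-p)^{2N}$. Chebyshev's inequality gives $\mathbf E|U|^{-1}\le4/\mu+2/\mu\le1/20$. □

*Proof of Theorem 2(b).* Let $k_*\le n$ attain the maximum defining $w_n$. Put $t=d_{k_*}^2/\kappa$ and $k=\lfloor\sqrt{k_*}\rfloor$. The hypothesis gives $\log(k_*+3)\ge w_n\ge1/c_\vartheta$. For small $c_\vartheta$ we thus have $k\ge15000$ and $k+1\le k_*$.

Apply Lemma 5 with $F$ a single point $x_0$. We obtain (12) with $a^2\ge\vartheta^2t/4$, and all $f_{b_j}$ vanish at $x_0$. By concavity, $\gamma\ge t\gamma_0$, where $\gamma_0=1-e^{-\vartheta^2/8}$. Set

$$p=\frac2{nt\gamma_0}=\frac{2\log(k_*+3)}{\gamma_0nw_n}.$$

Then $np\gamma\ge2$. If $c_\vartheta$ is small enough, we also have

$$kp\le\frac{2c_\vartheta}{\gamma_0}\,\frac{\log(n+3)}{\sqrt n}\le1,\qquad Np\le\frac{4c_\vartheta}{\gamma_0}\log(k+3)\le\frac14\log k.$$

Let $\nu$ put the remaining mass at $x_0$, so that $\nu(S)=0$. Lemma 2 applies, and $0.45-0.07>1/3$. □

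*Proof of Theorem 3(b).* Choose $c_0>0$ such that $d_k^2\log k\ge2c_0$ for infinitely many $k$, and put $R^2=256c/c_0$. Starting from a point $x_0$, we construct disjoint finite blocks of points.

Suppose that $r$ points have been chosen before block $l$. Take $k_l\ge\max\{r,15000,e^{32c}\}$ with $d_{k_l+r}^2\log(k_l+r)\ge2c_0$. Then $d_{k_l+r}^2\ge c_0/\log k_l$. Lemma 5 provides a block of $k_l$ points satisfying (12), whose functions vanish at all earlier points, with $a^2/2\ge32c/\log k_l$. The corresponding $\gamma$ is at least $16c/\log k_l$.

Put $N_l=\lceil cn_l\rceil$ and $p_l=\log k_l/(8cn_l)$, where $n_l$ increases so fast that

$$k_lp_l\le\frac{2^{-l}}{20N_{l-1}},\qquad N_0=1.$$

Then $n_lp_l\gamma\ge2$ and $N_lp_l\le\frac14\log k_l$. At $n=n_l$ use the problem of block $l$, and at other values of $n$ use any problem.

Draw independent indices $J_l$, uniform on $\{1,\dots,k_l\}$. Let $\rho_J$ give mass $p_l$ to each point of block $l$ except the $J_l$-th, for every $l$, and the remaining mass to $x_0$. The blocks after the $l$-th have total mass at most $1/(20N_l)$. So Lemma 2 applies conditionally on all indices except $J_l$. For any rules $\delta_n$ it gives

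$$M_{n_l}(\rho_J)\le0.07\ \text{ for all }J,\qquad\mathbf E_J\,\mathcal R_{N_l}(\delta_{n_l},\rho_J)\ge0.45.$$

Risks are bounded by one. The reverse Fatou lemma therefore yields a sequence $J$ with $\limsup_l\mathcal R_{N_l}(\delta_{n_l},\rho_J)\ge0.45$. □

## Appendix A. Auxiliary results

The facts in this section are known. Lemma 3 is the usual comparison of linear normal experiments (Hansen and Torgersen (1974)), and Lemma 5 is the volume argument behind Auerbach's lemma.

Reduction to a one-dimensional Gaussian shift gives

$$\|\mathcal N(u,I)-\mathcal N(u',I)\|_{TV}\le\tfrac12\|u-u'\|,\qquad\|G_D(\beta)-G_D(\beta')\|_{TV}\le\tfrac12\|D^{1/2}(\beta-\beta')\|. \tag{A.1}$$

For a fixed symmetric matrix $H$ and independent bounded random symmetric matrices $S_i$,

$$\mathbf E\operatorname{tr}\exp\Big(H+\sum_iS_i\Big)\le\operatorname{tr}\exp\Big(H+\sum_i\log\mathbf E\,e^{S_i}\Big). \tag{A.2}$$

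This follows by iterating Corollary 3.3 of Tropp (2012), a consequence of Lieb's concavity theorem. We also use that $\operatorname{tr}\exp$ is monotone for the order $\preceq$.

**Lemma 3.** *Let $A_1,A_2$ be positive trace class operators, and let $F$ be a bounded operator from $\ell^2$ to a Euclidean space. They may depend measurably on an observation $\mathbf X$ with values in a Polish space, whose law does not involve $\beta$. Then*

$$(\mathbf X,G_{A_1}(\beta),G_{A_2}(\beta))\equiv(\mathbf X,G_{A_1+A_2}(\beta)),\qquad(\mathbf X,\mathcal N(F\beta,I))\equiv(\mathbf X,G_{F^*F}(\beta)).$$

*Proof.* By the Cameron–Martin formula, the density of $G_A(\beta)$ with respect to $G_A(0)$ is $\exp(\langle\beta,z\rangle-\frac12\langle A\beta,\beta\rangle)$. In the first experiment the likelihood ratio therefore depends only on $\mathbf X$ and the sum of the two observations. In the second, with observation $y$, it depends only on $\mathbf X$ and $F^*y$. These statistics have the stated laws. The regular conditional law of the data given the statistic, computed at $\beta=0$, is a reverse kernel valid for all $\beta$. □

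**Lemma 4.** *For every problem of radius $R$ and all positive trace class operators $A,B$,*

$$m(B)\le m(A)+\tfrac R2\|(A-B)_+\|^{1/2}.$$

*Proof.* Put $D=(A-B)_+$. Add an independent sample of $G_D(0)$ to an observation of $G_B(\beta)$. By (A.1), the result is within $R\|D\|^{1/2}/2$ of $G_{B+D}(\beta)$. Since $A\preceq B+D$, Lemma 3 provides a kernel carrying $G_{B+D}(\beta)$ to $G_A(\beta)$. □

**Lemma 5.** *Let $F\subset\mathcal X$ have $r$ points, and suppose that $d_{k+r}>0$. Then (12) can be satisfied with $a=Rd_{k+r}/2$ and with all $f_{b_j}$ vanishing on $F$.*

*Proof.* Project the feature vectors onto $\varphi(F)^\perp$. The supremum of the volumes of the parallelepipeds spanned by $k$ projected vectors is finite and positive. Choose $x_1,\dots,x_k$ attaining at least half of it.

Let $E_j$ be the span of $\varphi(F)$ and the $\varphi(x_i)$ with $i\ne j$. Let $y_j$ be the component of $\varphi(x_j)$ orthogonal to $E_j$. Replacing $x_j$ by an arbitrary point shows that

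$$\|y_j\|\ge\tfrac12\sup_x\operatorname{dist}(\varphi(x),E_j)\ge\tfrac12d_{k+r}.$$

Take $b_j=ay_j/\|y_j\|^2$. □
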